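# Max–Min Consensus Is a Near-Optimal One-Window Stopping Test in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**—Directed ADMM schemes such as D-DistADMM stop averaging when a test certifies that the agents' states in $\mathbb R^p$ are within $\varepsilon$ of each other. The test runs for one window of $D$ rounds, where $D$ bounds the diameter of the network. It has *loss* $c$ if it accepts whenever the states are within $\varepsilon/c$. We ask how long its messages must be if the loss is not to depend on the network. Let $N(c)$ be the least number of linear functionals whose largest modulus approximates the norm within a factor $c$. Max–min consensus on these functionals has loss $c$ and sends $2N(c)$ scalars. We prove that this is nearly optimal for every norm. For $0<\delta\le1$, any randomized $D$-round test with loss $c$ on all strongly connected digraphs needs $N((1+\delta)c)/\mathrm{poly}(p,c/\delta)$ bits per message, even for integer states with polynomially bounded entries. The hard graphs have polynomial diameter but may have exponentially many agents. On switching networks the bound persists for $\theta D$ rounds, for every fixed $\theta<2$, whereas $2D$ rounds give loss 2 with one vector per message. It also holds for mergeable summaries of the diameter and for dynamic streams of unrestricted length.

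**keywords:** *Finite-time consensus, distributed stopping, directed graphs, normed spaces, communication lower bounds.*

## I. INTRODUCTION

Let $n$ agents communicate over a directed graph $\mathcal G(\mathbf V,\mathbf E)$ of diameter at most $D$. Agent $i$ holds a state $w_i\in\mathbb R^p$, and the agents wish to decide whether

$$\Delta:=\max_{i,j\in\mathbf V}\|w_i-w_j\|\le\varepsilon. \tag{1}$$

Condition (1) defines the constraint set of the D-DistADMM algorithm of Khatana and Salapaka [1]. That algorithm and its extension [2] check for agreement during each averaging step, in windows of $D$ rounds.

Two kinds of tests are in use whose message length does not grow with $n$. The first is the max–min consensus of Yadav and Salapaka [4]. For vector states it can be applied to a list of linear functionals, which amounts to replacing the unit ball by a polytope. Its accuracy is independent of the network, but the list may be long. The second is the radius recursion of [1], formulated for arbitrary norms by Melbourne et al. [3]. It adds one scalar to the state, but its guarantee weakens as $D$ grows.

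The tolerance in [1] is meant to be chosen independently of the network. This raises a question: *is there any norm in which some one-window test matches the network-independent accuracy of max–min consensus with much shorter messages?*

The closest lower bounds concern data streams. Indyk [5] estimates Euclidean diameter through projections. Khanna et al. [6] estimate diameter in dynamic streams through embeddings into $\ell_\infty$, and prove a lower bound for a random graph metric. For Euclidean space, Padaki et al. [7] prove an $n^{\tilde\Omega(1/c^2)}$ space bound. Giliberti and Hajiaghayi [8] obtain a bound exponential in $p/c^2$, even on short streams. The article [9] uses branching constructions to prove streaming bounds for Euclidean enclosing balls. All these lower bounds are for particular spaces. An equivalence between algorithms and embeddings for all norms is known for a different task, sketching the distance between two points [10].

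In this article we answer the question negatively, up to a factor $1+\delta$ in accuracy and a factor $\mathrm{poly}(p,c/\delta)$ in message length. In particular, a family of norms has one-window tests with constant loss and polynomial messages exactly when it embeds with constant distortion into $\ell_\infty$ of polynomial dimension. To our knowledge, no matching bound for every norm was known for stopping tests, mergeable summaries [11] or dynamic streams.

The proof borrows iterative reweighting, as used by Chazelle and Welzl [13], and an argument of Drucker [12] on instance compression. Reweighting shows that a norm far from every small polytope has many directions that cancel when each is used once. We build a network in which short messages cannot reveal whether one direction has been used repeatedly.

Section II sets up the problem and Section III gives the max–min test. Section IV contains the lower bounds, and Section V evaluates them for three families of norms. Section VI concludes and contains the deferred proofs.

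## II. DEFINITIONS, PROBLEM FORMULATION AND ASSUMPTIONS

### A. Definitions, Notation and Assumptions

The in-neighbors of $i$ form the set $\mathcal N_i^-$. A *switching network with flooding time $D$* is a sequence of digraphs on $\mathbf V$, one per round. In any $D$ consecutive rounds, information must be able to pass from any agent to any other, crossing at most one edge per round. We write $[N]=\{1,\dots,N\}$, and TV for total variation distance.

For $c>1$, let $N(c)$ be the least number of linear functionals $\varphi_l$ such that

$$\|x\|/c\le\max_l|\varphi_l(x)|\le\|x\|\quad\text{for all }x\in\mathbb R^p. \tag{2}$$

Thus $N(c)$ is the least dimension of an $\ell_\infty$ space into which the norm embeds linearly with distortion $c$. It is finite and at least $p$.

**Assumption 1.** *We have $p\ge2$, and $\|x\|_\infty\le\|x\|\le\|x\|_1$ for all $x$.*

These inequalities only fix coordinates. Every norm satisfies them in an Auerbach basis, and $N(c)$ does not depend on the basis.

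**Assumption 2.** *The states lie in $\{0,\dots,M-1\}^p$.*

This lets us measure both upper and lower bounds in bits.

### B. Problem Formulation

A *test* runs in synchronous rounds. In each round an agent sends a message of $b\ge1$ bits on each outgoing edge, computed from its memory at the end of the previous round. After the last round each agent accepts or rejects.

The test has *loss $c$* if, for each input, each agent with probability at least $2/3$

- accepts when $\Delta\le\varepsilon/c$, and
- rejects when $\Delta>\varepsilon$.

In the lower bounds, agents may have identifiers, shared and private randomness, unlimited memory and computation, and full knowledge of the network and of $\varepsilon$. The upper bounds are deterministic and use anonymous broadcasts.

### C. The Standard Radius Test

Let $w_i(t)$ be the ratio-consensus states, with $w_i(0)=w_i$. The recursion of [1], [3] starts from $R_i(0)=0$ and sets

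$$R_i(t+1)=\max_{j\in\mathcal N_i^-\cup\{i\}}\big\{\|w_i(t+1)-w_j(t)\|+R_j(t)\big\}. \tag{3}$$

By [3], the ball of radius $R_i(D)$ about $w_i(D)$ contains all initial states, and later states stay in the convex hull of the initial ones. Hence $\Delta\le2R_i(D)\le2D\Delta$. Accepting when $2R_i(D)\le\varepsilon$ therefore has loss at most $2D$.

A second window removes the dependence on $D$. The agents first flood the lexicographically largest state $z$. They then flood a bit recording whether some $\|w_i-z\|$ exceeds $\varepsilon/2$. This takes $2D$ rounds and has loss 2, on switching networks as well. Our question concerns tests that finish sooner.

## III. THE MAX–MIN TEST

Algorithm 1 applies the protocol of [4] to the functionals in (2).

> **Algorithm 1:** Max–min test at agent $i$
>
> **Input:** $\varepsilon$, $D$, functionals $\varphi_1,\dots,\varphi_{N(c)}$ satisfying (2), and $\tau=\delta/(4c)$.
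>
> **Initialize:** $\alpha_{il}=\beta_{il}=\lfloor\varphi_l(w_i)/\tau\rfloor$ for each $l$.
>
> **Repeat $D$ times:** replace $\alpha_{il}$ by $\max_j\alpha_{jl}$ and $\beta_{il}$ by $\min_j\beta_{jl}$, over $j\in\mathcal N_i^-\cup\{i\}$.
>
> **Output:** accept if and only if $W:=\tau\max_l(\alpha_{il}-\beta_{il})\le(1/c-\tau)\varepsilon$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, $c>1$ and $0<\delta\le1$. On every fixed or switching network with flooding time $D$, Algorithm 1 has loss $(1+\delta)c$. Its messages have $2N(c)\lceil\log_2(10cpM/\delta)\rceil$ bits.*

*Proof.* After $D$ rounds every agent holds the global maxima and minima. If $\Delta=0$ then $W=0$. Otherwise $\Delta\ge1$, and rounding changes each range by at most $\tau$. So in both cases

$$(1/c-\tau)\Delta\le W\le(1+\tau)\Delta .$$

The left inequality forces rejection when $\Delta>\varepsilon$. The right one forces acceptance when $\Delta\le\varepsilon/((1+\delta)c)$, because $1+\delta/4\le(1+\delta)(1-\delta/4)$. Finally, $|\varphi_l(w_i)|\le pM$, so each transmitted integer takes at most $10cpM/\delta$ values. $\square$

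## IV. OPTIMALITY RESULTS FOR THE MAX–MIN TEST

We use two standard facts.

1. For $0<\eta<1$, the unit sphere of a $p$-dimensional normed space has an $\eta$-net of at most $(3/\eta)^p$ points. If $\Phi$ is such a net for the dual sphere, then $\max_{\varphi\in\Phi}|\varphi(x)|\ge(1-\eta)\|x\|$.
2. If $Z_1,\dots,Z_L$ are independent and $Y$ takes at most $2^B$ values, then $\sum_l I(Y;Z_l)\le B\ln2$. Also, $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$ (Pinsker's inequality). See [14].

The first lemma turns the absence of a small polytope into a large family of directions that cancel.

**Lemma 1.** *Let $p\ge2$, $a>1$, $0<\eta<1$ and $N=N(a)$. There are unit vectors $u_1,\dots,u_N$, not necessarily distinct, such that for every $J\subseteq[N]$,*

$$(1-\eta)\Big\|\sum_{j\in J}u_j\Big\|\le|J|\Big(\frac1a+\eta\Big)+3p\log_2\frac3\eta . \tag{4}$$

*Proof.* Take $\eta$-nets $T$ and $\Phi$ of the unit sphere and the dual sphere as in Fact 1. Say that $\varphi$ *sees* $u$ if $|\varphi(u)|\ge1/a+\eta$.

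For any positive weights on $\Phi$, some $u\in T$ is seen by at most a fraction $\ln|T|/(N-1)$ of the total weight. Suppose not, and draw $N-1$ functionals independently in proportion to the weights. Each $u\in T$ is seen by none of them with probability less than $1/|T|$. So some choice of $N-1$ functionals sees all of $T$. That choice satisfies (2) with $c=a$, contradicting the definition of $N$.

Start with all weights equal to 1. At step $j=1,\dots,N$, choose such a vector $u_j$ and double the weight of every functional that sees it. The final total weight is at most

$$|\Phi|\Big(1+\frac{\ln|T|}{N-1}\Big)^N\le|\Phi|\,|T|^2\le(3/\eta)^{3p}.$$

Hence each $\varphi\in\Phi$ sees $u_j$ for at most $3p\log_2(3/\eta)$ indices $j$. Each of these contributes at most 1 to $|\varphi(\sum_{j\in J}u_j)|$, and every other index contributes at most $1/a+\eta$. Fact 1 gives (4). $\square$

The next lemma says that a short summary of many samples rarely reveals one foreign sample, even to someone who knows the sampled set. It is a form of the argument behind Drucker's disguising-distribution lemma [12].

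**Lemma 2.** *Let $|\Omega|=K+1\ge2$, and fix a randomized map from $\Omega^L$ to a set of at most $2^B$ elements. For $j\in\Omega$, let $P_j$ be its output law when the $L$ inputs are independent and uniform on $\Omega\setminus\{j\}$. Let $Q_j$ be the output law when one of these inputs, in a uniformly random position, is replaced by $j$. For $j$ uniform on $\Omega$,*

$$\mathbb E_j\,\mathrm{TV}(P_j,Q_j)\le\kappa:=\sqrt{\frac{B\ln2}{2L}}+\frac{2L}{K+1}. \tag{5}$$

*Proof.* Let $Z_1,\dots,Z_L$ be independent and uniform on all of $\Omega$, and let $Y$ be the output. Write $P$ for the law of $Y$ and $P^{l,j}$ for its law given $Z_l=j$. Coupling the inputs one at a time gives

$$\mathrm{TV}(P_j,P)\le\frac L{K+1},\qquad \mathrm{TV}\Big(Q_j,\frac1L\sum_lP^{l,j}\Big)\le\frac L{K+1}.$$

By Fact 2,

$$\mathbb E_{l,j}\,\mathrm{KL}(P^{l,j}\|P)=\frac1L\sum_lI(Y;Z_l)\le\frac{B\ln2}L .$$

Pinsker's and Jensen's inequalities bound $\mathbb E_{l,j}\mathrm{TV}(P^{l,j},P)$ by $\sqrt{B\ln2/(2L)}$. Convexity and the triangle inequality give (5). $\square$

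The following theorem converts any family of cancelling directions into a hard network.

**Theorem 2.** *Let $H\ge1$ be an integer. Let $\xi_1,\dots,\xi_N\in\mathbb Z^p$ have entries of modulus at most $U$, and suppose that*

$$\|\xi_j\|\ge r>0\ \text{ for all }j,\qquad\Big\|\sum_{j\in J}\xi_j\Big\|\le s\ \text{ for all }J\subseteq[N]\text{ with }|J|\le H. \tag{6}$$

*Let Assumption 2 hold with $M\ge40pHU$. Let $1\le c<Hr/s$, $\varepsilon=2cs$ and $D\ge H+1$.*

*(i) If $b<N/(8000H^5)$, there is a digraph of diameter $D$ on which no $D$-round test with $b$-bit messages has loss $c$.*

*(ii) If $b<N/(4000H^4D)$, there is a switching network with flooding time $D$ on which no test with $2D-H-1$ rounds and $b$-bit messages has loss $c$.*

*Both networks have at most $4N^H+D$ agents.*

*Proof.* See Subsection VI-A. $\square$

We can now prove the main result. Given $c\ge1$ and $0<\delta\le1$, put

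$$\eta=\frac\delta{12c},\qquad H=\Big\lceil\frac{3p}\eta\log_2\frac3\eta\Big\rceil,\qquad U=\Big\lceil\frac p\eta\Big\rceil,\qquad M_0=40pHU. \tag{7}$$

**Theorem 3.** *Let Assumptions 1 and 2 hold with $M\ge M_0$, and let $D\ge H+1$. There is a tolerance $\varepsilon$ for which the following hold.*

*(i) If every digraph of diameter $D$ admits a $D$-round test with loss $c$ and $b$-bit messages, then*

$$b\ge\frac{N((1+\delta)c)}{8000H^5}.$$

*(ii) If every switching network with flooding time $D$ admits such a test with $2D-H-1$ rounds, then $b\ge N((1+\delta)c)/(4000H^4D)$.*

*Proof.* Apply Lemma 1 with $a=(1+\delta)c$. Obtain $\xi_j$ by rounding each entry of $Uu_j$ to a nearest integer. By Assumption 1, the entries of $\xi_j$ have modulus at most $U$, and $\|\xi_j-Uu_j\|\le p/2\le\eta U$. The last term of (4) is at most $\eta H$, so (6) holds with

$$r=(1-\eta)U,\qquad s=\frac{HU(1/a+3\eta)}{1-\eta}.$$

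Moreover,

$$c\Big(\frac1a+3\eta\Big)=\frac1{1+\delta}+\frac\delta4\le1-\frac\delta4<1-\frac\delta6\le(1-\eta)^2 .$$

Thus $c<Hr/s$, and Theorem 2 applies. $\square$

For fixed $\theta\in[1,2)$, the choice $D=\lceil(H+1)/(2-\theta)\rceil$ makes part (ii) cover $\theta D$ rounds. The two-window test of Subsection II-C shows that this fails in general at $\theta=2$.

**Corollary 1.** *Take a sequence of norms satisfying Assumption 1, with $p\to\infty$ and $M=p^5$. The following are equivalent.*

*(a) There are $D$-round tests with constant loss and $\mathrm{poly}(p)$ bits per message, uniformly over all strongly connected digraphs and tolerances.*

*(b) $N(c)\le\mathrm{poly}(p)$ for some constant $c$.*

*Proof.* Use Theorems 1 and 3 with $\delta=1$. For fixed $c$ we have $H=O(p)$ and $M_0=O(p^3)$. $\square$

The same bound holds in two other models. A *mergeable summary* [11] computes the summary of a union of multisets from the summaries of its parts, and must work for every merge order. A *dynamic streaming algorithm* with $B$ bits is a random choice among finitely many automata, each with at most $2^B$ states, that read insertions and deletions of points. We require it to work on streams of any length in which multiplicities stay nonnegative.

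**Corollary 2.** *Under the assumptions of Theorem 3, put $N=N((1+\delta)c)$. Suppose a mergeable summary or a dynamic streaming algorithm approximates the diameter within a factor $c$, with probability at least $2/3$, whenever the final multiset has at most $4N^H+1$ points. Then it uses at least $N/(4000H^4)$ bits.*

*Proof.* See Subsection VI-B. $\square$

## V. EXAMPLES

Throughout this section $M=p^5$ and $p\to\infty$. Tests use $D$ rounds and must work on all digraphs of diameter at most $D$. In the first two examples they must work for every $D$.

**Euclidean norm.** Fix $c>1$. Here $N(c)$ is the number of antipodal pairs of caps of angular radius $\arccos(1/c)$ needed to cover the sphere. Each cap has normalized measure $(1-c^{-2})^{p/2+o(p)}$. The sphere can be covered by caps of any given acute radius with multiplicity $O(p\log p)$ [15]. Applying Theorems 1 and 3 and letting $\delta\to0$, the optimal message length for loss $c$ is

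$$\Big(\frac{c^2}{c^2-1}\Big)^{p/2+o(p)}\ \text{bits}.$$

Loss 2 thus costs $(4/3)^{p/2+o(p)}$ bits in one window, against $O(p\log p)$ bits in two.

**The $\ell_q$ norms.** Fix $2\le q<\infty$ and $\nu\ge2$. With $p^\nu$ bits per message, the optimal loss is $\Theta((p/\log p)^{1/q})$.

For the upper bound, split the coordinates into blocks of size at most $m$ and use a $1/2$-net of the dual sphere in each block. This gives

$$N\big(2\lceil p/m\rceil^{1/q}\big)\le\lceil p/m\rceil\,6^m .$$

For the lower bound, let $\varphi$ lie in the dual ball. Its $m$ largest entries in modulus have absolute sum at most $m^{1/q}$, and the squares of the others sum to at most $m^{2/q-1}$. By Hoeffding's inequality, a random sign vector $x$ satisfies $|\varphi(x)|\ge2m^{1/q}$ with probability at most $2e^{-m/2}$. Since $\|x\|_q=p^{1/q}$,

$$N\big(\tfrac12(p/m)^{1/q}\big)\ge\tfrac12e^{m/2}.$$

Take $m$ to be a small multiple of $\log p$ in Theorem 1 and a large multiple in Theorem 3, both with $\delta=1$. In this range $M_0=O(p^4\log p)\le M$.

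**Spectral norm.** Let the states be $d\times d$ matrices, so $p=d^2$. Let $4\le D\le d^{1/3}$ and $H=D-1$. Hoeffding's inequality and a union bound give $N=\lfloor e^{d/(4H^2)}\rfloor$ sign vectors $g_j$ with $|g_i^Tg_j|\le d/H$ for $i\ne j$.

The matrices $\xi_j=g_jg_j^T$ have norm $d$. A sum of at most $H$ of them with distinct indices has norm at most $2d$, by Gershgorin's theorem for the Gram matrix. By Theorem 2, any loss below $(D-1)/2$ requires $e^{\Omega(d^{1/3})}$ bits. In this norm and range of $D$, the guarantee $2D$ of recursion (3) is therefore optimal up to a constant among tests with polynomial messages.

## VI. CONCLUSION

In every norm, a one-window stopping test with network-independent loss needs messages about as long as those of max–min consensus on the best approximating polytope. The comparison loses a factor $1+\delta$ in accuracy and a polynomial factor in length, which we have not optimized. The hard networks are large, and we do not determine the optimal length for a prescribed number of agents. On fixed digraphs, tests with more than $D$ but fewer than $2D$ rounds also remain open.

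### A. Proof of Theorem 2

Set $B=(H+1)b$ in case (i) and $B=Db$ in case (ii). In both cases $4000H^4B<N$. Put

$$L=100H^2B,\qquad K=40HL,$$

so that $HK+1\le N$.

*Step 1: the networks.* Take two complete $L$-ary trees $\mathcal T_+$ and $\mathcal T_-$ of height $H$, with edges directed from child to parent. Leaves have height 0. Both roots send to the first agent of a directed path $o_0\to\dots\to o_{D-H-1}$. Give $o_t$ height $H+1+t$, and call the last agent, of height $D$, the *observer*. There are at most $4L^H+D-H\le4N^H+D$ agents.

In case (i), add an edge from every agent to every other agent that is a leaf. An agent of height $h<D$ can be reached from anywhere in at most $h+1$ steps. The observer can be reached in at most $D$ steps, and a leaf needs exactly $D$. So the diameter is $D$. For a non-observer $v$ of height $h$, let $Y_v$ list its messages to its parent in rounds $1,\dots,h+1$. Agents other than leaves hear only from their children, and a leaf sends its first message before hearing anything.

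In case (ii), instead make the path bidirectional. From round $D$ onward, also let every agent send to every tree agent. Any $D$ consecutive rounds include a round of this kind, and path agents are reached from everywhere within $D$ steps along permanent edges. So the flooding time is $D$. For a tree agent $v$, let $Y_v$ list its messages to its parent in rounds $1,\dots,D$. These are computed before anything arrives on the added edges. A message sent by a root after round $D$ cannot affect the observer by round $2D-H-1$.

In both cases, once all random bits of the test are fixed:

- **(P1)** For each tree agent $v$, the list $Y_v$ takes at most $2^B$ values. It is a function of $w_v$ and the lists of the children of $v$.
- **(P2)** The observer's decision is a function of the path agents' states and the two root lists $Y_+,Y_-$.

*Step 2: two input distributions.* Uniformly choose disjoint sets $S_1,\dots,S_H\subseteq[N]$ of size $K$, together with an index $j$ outside their union. Write $\mathbf S=(S_1,\dots,S_H)$. Independently choose $x$ uniform on $\mathbb Z_M^p$, identified with the grid of Assumption 2. Both roots and all path agents get state $x$.

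In the *near* distribution, each tree edge into an agent of height $h$ gets an independent uniform label from $S_h$. If the edge from a child to $v\in\mathcal T_\sigma$ has label $i$, where $\sigma\in\{+,-\}$, the child gets state $w_v+\sigma\xi_i \bmod M$.

The *far* distribution differs in one respect. In each tree we independently choose a uniform leaf, and change every label on its path to the root to $j$ before computing the states.

With probability at least $1-2pHU/M\ge19/20$, all entries of $x$ lie in $[HU,\,M-1-HU]$. No reduction modulo $M$ then occurs. In the near case the labels on each path are distinct, so by (6) every state is within $s$ of $x$, and $\Delta\le2s=\varepsilon/c$. In the far case the chosen leaves hold $x\pm H\xi_j$, so $\Delta\ge2Hr>\varepsilon$.

For a test with loss $c$, the observer's acceptance probabilities under the two distributions therefore differ by at least

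$$\Big(\frac23-\frac1{20}\Big)-\Big(\frac13+\frac1{20}\Big)=\frac7{30}. \tag{8}$$

*Step 3: the lists are nearly indistinguishable.* Fix the random bits of the test, and let $v\in\mathcal T_\sigma$ have height $h$. Given $(\mathbf S,j)$ and a value $z$ for $w_v$, define two laws of $Y_v$:

- $P_v(z)$, when the subtree of $v$ is labeled as in the near distribution;
- $Q_v(z)$, when in addition the path to $v$ from a uniform leaf of that subtree is relabeled by $j$.

We claim that, for $z$ uniform on $\mathbb Z_M^p$ and independent of $(\mathbf S,j)$,

$$\mathbb E\,\mathrm{TV}\big(P_v(z),Q_v(z)\big)\le h\kappa, \tag{9}$$

with $\kappa$ as in (5). For a leaf the two laws coincide.

Let $h\ge1$, and let $v_1,\dots,v_L$ be the children of $v$. Define an intermediate law $Q'_v(z)$ by relabeling only the edge from one uniformly chosen child. Given $(z,\mathbf S,j)$ and the chosen child, the children's lists are independent. So by (P1),

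$$\mathrm{TV}\big(Q'_v(z),Q_v(z)\big)\le\frac1L\sum_{l=1}^L\mathrm{TV}\big(P_{v_l}(z+\sigma\xi_j),\,Q_{v_l}(z+\sigma\xi_j)\big).$$

Modulo $M$, the point $z+\sigma\xi_j$ is again uniform and independent of $(\mathbf S,j)$. By induction, the right side has expectation at most $(h-1)\kappa$.

To compare $P_v(z)$ with $Q'_v(z)$, condition on $z$, on $S_1,\dots,S_{h-1}$, and on the set $\Omega=S_h\cup\{j\}$. Then $j$ is uniform on $\Omega$ and $S_h=\Omega\setminus\{j\}$. Consider the randomized map that takes the labels of the $L$ edges into $v$, draws all lower labels as in the near distribution, and returns $Y_v$. This map does not depend on $j$. The laws $P_v(z)$ and $Q'_v(z)$ are exactly its laws $P_j$ and $Q_j$ in Lemma 2. Their expected distance is at most $\kappa$, which proves (9).

*Step 4: conclusion.* Given $(x,\mathbf S,j)$, the two trees are independent under either distribution. By (9), the two laws of $(x,Y_+,Y_-)$ are at distance at most

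$$2H\kappa=2\sqrt{\frac{\ln2}{200}}+\frac{4HL}{K+1}<0.12+0.10<\frac7{30}.$$

By (P2), this also bounds the difference of the acceptance probabilities. Averaging over the random bits of the test contradicts (8). $\square$

### B. Proof of Corollary 2

Suppose a mergeable summary uses $B<N/(4000H^4)$ bits. Take the vectors from the proof of Theorem 3 and the trees of Subsection VI-A, with a path of one agent. Let $Y_v$ be obtained by merging the summary of $w_v$ with the summaries of the children of $v$. Then (P1) and (P2) hold, and Steps 2–4 give a contradiction.

It remains to turn a $B$-bit streaming algorithm into a $B$-bit mergeable summary. This is a version of the path-independence reduction of [16], [17], which we include for completeness.

Each word of updates acts on the states of all the automata at once, and these actions form a finite monoid $\mathcal M$. Take a word acting as an element of the minimal ideal, append the opposite updates, and pass to an idempotent power. The resulting word $\omega$ has zero net effect. Its action $e$ is an idempotent in the minimal ideal of a finite monoid, so $e\mathcal Me$ is a group.

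For an integer vector $f$ of net multiplicities, let $G_f\subseteq e\mathcal Me$ consist of the actions of the words $\omega\pi\omega$ with net effect $f$. These sets are nonempty and satisfy $G_fG_{f'}\subseteq G_{f+f'}$, so they all have the same size. Hence $G_0$ is a subgroup, and $gG_{f'}=G_{f+f'}$ for every $g\in G_f$.

Fix one such word for each pair $(f,g)$, where $f$ is a multiset of admissible size and $g\in G_f$. There are finitely many pairs. So one prefix, inserting enough copies of every grid point, keeps multiplicities nonnegative along all these words. Let a suffix delete those copies, and let $y$ be the state of the chosen automaton after the prefix.

Define the summary of $f$ to be the set of states $yG_f$. It is an orbit of $G_0$, so it takes at most $2^B$ values. It is mergeable, because

$$yG_{f+f'}=(yG_f)G_{f'}=(yG_{f'})G_f$$

depends only on the two summaries.

To answer a query, choose a uniform state in the orbit, apply the suffix, and return the automaton's output. The chosen state has the law of $yg$, with $g$ uniform on $G_f$ and independent of the automaton. Each $g$ corresponds to a valid stream with final multiset $f$. The answer is therefore correct with probability at least $2/3$. $\square$

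## REFERENCES

[1] V. Khatana and M. V. Salapaka, "D-DistADMM: A $O(1/k)$ distributed ADMM for distributed optimization in directed graph topologies," in *IEEE Conference on Decision and Control*, 2020.

[2] V. Khatana and M. V. Salapaka, "DC-DistADMM: ADMM algorithm for constrained optimization over directed graphs," arXiv:2003.13742.

[3] J. Melbourne, G. Saraswat, V. Khatana, S. Patel, and M. V. Salapaka, "Convex decreasing algorithms: Distributed synthesis and finite-time termination in higher dimension," arXiv:2007.13050.

[4] V. Yadav and M. V. Salapaka, "Distributed protocol for determining when averaging consensus is reached," in *45th Annual Allerton Conference*, 2007.

[5] P. Indyk, "Better algorithms for high-dimensional proximity problems via asymmetric embeddings," in *ACM-SIAM Symposium on Discrete Algorithms*, 2003.

[6] S. Khanna, A. Padaki, K. Singal, and E. Waingarten, "A polynomial space lower bound for diameter estimation in dynamic streams," arXiv:2510.04918.

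[7] A. Padaki, K. Singal, and E. Waingarten, "A near-optimal space lower bound for Euclidean diameter estimation in dynamic streams," arXiv:2609.19089.

[8] J. Giliberti and M. Hajiaghayi, "On Euclidean diameter in dynamic streams," arXiv:2611.33139.

[9] "Minimum enclosing balls in high dimensions: Optimal approximation across models," arXiv:2612.12054.

[10] A. Andoni, R. Krauthgamer, and I. Razenshteyn, "Sketching and embedding are equivalent for norms," *SIAM Journal on Computing*, vol. 47, 2018.

[11] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi, "Mergeable summaries," *ACM Transactions on Database Systems*, vol. 38, 2013.

[12] A. Drucker, "New limits to classical and quantum instance compression," *SIAM Journal on Computing*, vol. 44, 2015.

[13] B. Chazelle and E. Welzl, "Quasi-optimal range searching in spaces of finite VC-dimension," *Discrete & Computational Geometry*, vol. 4, 1989.

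[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[15] K. Böröczky Jr. and G. Wintsche, "Covering the sphere by equal spherical balls," in *Discrete and Computational Geometry: The Goodman–Pollack Festschrift*. Springer, 2003.

[16] Y. Li, H. L. Nguyen, and D. P. Woodruff, "Turnstile streaming algorithms might as well be linear sketches," in *ACM Symposium on Theory of Computing*, 2014.

[17] Y. Ai, W. Hu, Y. Li, and D. P. Woodruff, "New characterizations in turnstile streams with applications," in *Computational Complexity Conference*, 2016.
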